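# An Elementary Convergence Proof for Consensus-Based Distributed Reinforcement Learning with Primal-Dual Update

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cui, Jia, Guan, Zhai, Guo, and Guo proposed a distributed primal-dual reinforcement learning (RL) algorithm with linear critics to coordinate microgrids. Its convergence guarantee rests on general stability and limit theorems of stochastic approximation. This paper gives a direct proof in which the only probabilistic limit theorem is the convergence of $L^2$-bounded martingales. The setting is theirs: a finite ergodic model, smooth positive policies, full-rank features, diminishing step sizes, and random row-stochastic weights that preserve averages and contract disagreement in conditional mean. First, three short lemmas show that the critics converge almost surely under a fixed policy, with no separate stability argument. Second, one of these lemmas also gives consensus of the dual variables. Third, the dual variables approach the equilibria of the dual dynamics, provided that for each multiplier the actor dynamics have a globally asymptotically stable set on which the constraint value is constant. This last result is proved with all three time scales running together.**

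***Index Terms*—Reinforcement learning, Consensus, Constrained Markov decision processes, Stochastic approximation, Multi-agent system.**

## I. Introduction

In the coordination problem of Cui *et al.* [1], several microgrids minimize a common cost under a bound on the frequency of voltage violations. Algorithm 1 of [1] updates critics, actors, and dual variables on three time scales, and it averages the critics and dual variables over a random network. Its convergence guarantee has three parts. Theorem 1, the central one, states that under a fixed policy all local critics converge to the temporal-difference (TD) solution for the global cost. Theorems 2 and 3 state that the dual variables reach consensus and approach the stable set of an ordinary differential equation (ODE).

Most of the work in the existing proof is done by quoted results. The critic theorem uses the consensus and noise estimates of [2], a stability test based on a scaled ODE, and the ODE method for Markov noise [3], [4]. The dual theorems use a second consensus calculation and a limit theorem for projected iterations. In each step the slower variables are treated as constants.

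Two features of the algorithm allow a simpler route. All agents multiply their critic parameters by the same matrix, so their disagreement obeys a recursion that does not involve their average. The average obeys a linear recursion, so a change of variables removes its noise.

We use these features as follows, under Assumptions 1–4 of [1] as stated in Section IV. (i) The critic theorem is derived from three lemmas, each proved in a few lines, with no ODE, stopping time, or mixing-time estimate. (ii) Dual consensus is obtained as a special case of the first lemma. (iii) The same lemmas show that the critics stay bounded and track the moving policy. (iv) The dual limit is identified by a one-dimensional crossing argument. Part (iv) also needs Assumption 5, our precise form of the actor stability hypothesis through which [1] defines its dual ODE. No lemma of [1] or [2] and no general theorem of stochastic approximation is used. As in [1], the results do not cover the neural-network variant of the algorithm.

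## II. Literature Review

Distributed stochastic approximation with weights that are column stochastic only in the mean is analyzed in [5] for martingale noise. This approach is carried over to actor-critic methods in [2], the closest predecessor of the proof in [1]. In both works the disagreement is divided by the step size and estimated on an event where the iterates are bounded, and stability needs its own theorem. A similar rescaled estimate is used for dual variables in [6].

Consensus for linear updates is obtained without prior stability in [7], for a fixed doubly stochastic matrix and a constant step size. It is also obtained in [8], which proves almost sure convergence for uniformly strongly connected graph sequences under further conditions on the weights and step sizes. Lemma 1 below applies this idea to the random weights of [5].

For a single agent, the convergence of linear TD learning and the positivity of its mean matrix are established in [9]. The Poisson equation is a standard tool for Markov noise [10], and slowly varying chains are treated in [11]. Deterministic analyses of linear recursions are given in [12], [13]. Our relation $\simeq$ is a form of the decomposition condition studied in [14], and the substitution in Lemma 3 is a linear instance of the perturbed-state idea [3]. More recently, a simple finite-time analysis for constant step sizes is given in [15], and two-time-scale stability under Markov noise is proved by the scaled ODE method in [16].

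The identity in Appendix A is a sample-path version of the Dirichlet form decomposition in [17], [18]. Appendix B follows the classical compactness argument of [3], [4], and the crossing argument in Appendix C is familiar from scalar Robbins–Monro theory. The individual devices thus have precedents. Our contribution is to combine them into a short, self-contained proof for random weights, Markov samples, and unprojected critics.

## III. Nomenclature

### A. Parameters

| Symbol | Meaning |
|---|---|
| $N$ | Number of agents. |
| $\mathcal Z=\mathcal S\times\mathcal A$ | Finite set of pairs $z=(s,a)$, with $a=(a^1,\dots,a^N)$. |
| $c^i,g^i:\mathcal Z\to\mathbb R$ | Objective and constraint costs of agent $i$. |
| $\phi(z)\in\mathbb R^K$, $\Phi$ | Feature vector, and the matrix with rows $\phi(z)^\top$. |
| $\gamma\in[0,1)$, $\bar G$ | Discount factor and constraint level. |
| $\Theta=\prod_i\Theta^i$ | Compact convex set of policy parameters. |
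| $\Lambda=[0,\lambda_{\max}]$ | Range of the dual variables. |
| $\Gamma_C$ | Euclidean projection onto a convex set $C$. |
| $\mathbf 1$, $J_\perp$ | All-one vector, and $I-\mathbf 1\mathbf 1^\top/N$. |

### B. Variables

| Symbol | Meaning |
|---|---|
| $z_t=(s_t,a_t)$, $\phi_t$ | Current pair, and $\phi(z_t)$. |
| $W_t$ | Nonnegative $N\times N$ communication matrix. |
| $\omega_t^i,\psi_t^i$ | Critic parameters for the two costs. |
| $\mu_t^i$ | Estimate of the constraint value. |
| $\theta_t^i,\lambda_t^i$ | Policy parameter and dual variable. |
| $\mathcal F_t$ | $\sigma$-algebra generated by $z_0,\dots,z_t,W_0,\dots,W_{t-1}$. |

Except in $\bar G$, a bar denotes the average over agents. "Uniformly bounded" means bounded by a deterministic constant. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

## IV. Problem Formulation

### A. The Algorithm

Let $\pi_\theta(z)=\prod_i\pi^i_{\theta^i}(s,a^i)$ be the joint policy and $\mathcal P$ the state transition kernel. Put $P_\theta(z,z')=\mathcal P(s'|s,a)\pi_\theta(z')$. Given $\mathcal F_t$, the pair $z_{t+1}$ has law $P_{\theta_t}(z_t,\cdot)$. With $A_t=\phi_t(\phi_t-\gamma\phi_{t+1})^\top$, Algorithm 1 of [1] reads

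$$\omega^i_{t+1}=\sum_jW_t(i,j)\big[\omega^j_t+\beta_{1,t}(c^j(z_t)\phi_t-A_t\omega^j_t)\big],\tag{1a}$$

$$\psi^i_{t+1}=\sum_jW_t(i,j)\big[\psi^j_t+\beta_{1,t}(g^j(z_t)\phi_t-A_t\psi^j_t)\big],\tag{1b}$$

$$\mu^i_{t+1}=\sum_jW_t(i,j)\big[\mu^j_t+\beta_{1,t}(g^j(z_t)-\mu^j_t)\big],\tag{1c}$$

$$\theta^i_{t+1}=\Gamma_{\Theta^i}\big[\theta^i_t-\beta_{2,t}\,\phi_t^\top(\omega^i_t+\lambda^i_t\psi^i_t)\,\nabla_{\theta^i}\ln\pi^i_{\theta^i_t}(s_t,a^i_t)\big],\tag{1d}$$

$$\lambda^i_{t+1}=\sum_jW_t(i,j)\,\Gamma_\Lambda\big[\lambda^j_t+\beta_{3,t}(\mu^j_t-\bar G)\big].\tag{1e}$$

The initial parameters are arbitrary constants with $\theta_0\in\Theta$ and $\lambda_0^i\in\Lambda$. The costs indexed by $t+1$ in the pseudocode of [1] are taken to be those incurred at $z_t$, as [1, Eqs. (12), (18)] require. The constraint critic in (1d) uses $\psi^i_t$, as in [1, Eq. (26)].

### B. The Assumptions

**Assumption 1.** *Each $\pi^i_{\theta^i}(s,a^i)$ is positive and continuously differentiable on $\Theta^i$. Under every $\pi_\theta$, the state chain is irreducible and aperiodic.*

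Hence $P_\theta$ is irreducible and aperiodic. Its stationary law $\nu_\theta$ is positive and, by Cramer's rule, Lipschitz in $\theta$. We write $D_\theta=\operatorname{diag}(\nu_\theta)$, $R^c=(\bar c(z))_{z\in\mathcal Z}$, and $G(\theta)=\sum_z\nu_\theta(z)\bar g(z)$.

**Assumption 2.** *There is a constant $\rho<1$ such that, for all $t$ and in the spectral norm,*

$$W_t\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top\mathbb E[W_t|\mathcal F_t]=\mathbf 1^\top,\qquad \big\|\mathbb E[W_t^\top J_\perp W_t|\mathcal F_t]\big\|\le\rho.\tag{2}$$

These expectations are written without conditioning in [1], but they are used in the form (2) in [1, Eqs. (20), (35)]. The conditioning cannot simply be dropped. Otherwise, for $N\ge3$, one random pair of agents could be drawn at time $0$ and be the only pair that ever communicates. The other conditions on $W_t$ in [1] are not needed.

**Assumption 3.** *The columns of $\Phi$ are linearly independent.*

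**Assumption 4.** *Each of the three step size sequences is deterministic and positive, with $\sum_t\beta_t=\infty$, $\sum_t\beta_t^2<\infty$, and $\beta_{t+1}/\beta_t\to1$. Moreover, $\beta_{2,t}=o(\beta_{1,t})$ and $\beta_{3,t}=o(\beta_{2,t})$.*

## V. Convergence of the Distributed RL Algorithm

We first prove three lemmas and then apply them, beginning with the fastest time scale. Theorems 1–3 are numbered as in [1].

### A. The Basic Lemmas

In this subsection $\beta_t$ is any one of the step size sequences of Assumption 4. The first lemma reduces the network to a single agent.

**Lemma 1.** *Under Assumption 2, let the $x_0^i$ be constants and*

$$x^i_{t+1}=\sum_jW_t(i,j)\big[x^j_t+\beta_t(b^j_t-A_tx^j_t)\big],\tag{3}$$

*where $b_t^j$ is any $\mathcal F_t$-measurable vector, $A_t$ is any $\mathcal F_{t+1}$-measurable matrix, and both are uniformly bounded. Then a.s. $x_t^i-\bar x_t\to0$ for all $i$, and*

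$$\bar x_{t+1}=\bar x_t+\beta_t(\bar b_t-A_t\bar x_t)+\xi_t,\qquad\text{where }\sum_t\xi_t\text{ converges}.\tag{4}$$

*Proof.* Let $Y_t$ and $B_t$ have rows $(x_t^i-\bar x_t)^\top$ and $(b_t^i)^\top$, and put $w_t^\top=\mathbf 1^\top(W_t-I)/N$. Both $J_\perp W_t$ and $w_t^\top$ annihilate $\mathbf 1$. Thus $\bar x_t$ cancels when we compute $Y_{t+1}$ and the remainder $\xi_t$ in (4):

$$Y_{t+1}=J_\perp W_tU_t,\qquad \xi_t^\top=w_t^\top U_t,\qquad U_t=Y_t+\beta_tB_t-\beta_tY_tA_t^\top.\tag{5}$$

Let $\sigma_t=(\mathbb E\|Y_t\|_F^2)^{1/2}$, with the Frobenius norm, and fix $q\in(\sqrt\rho,1)$. The entries of $W_t$ lie in $[0,1]$. By (2) and Minkowski's inequality, for a constant $C$ and all large $t$,

$$\sigma_{t+1}\le\sqrt\rho\,\sigma_t+C\beta_t(1+\sigma_t)\le q\sigma_t+C\beta_t.$$

Convexity gives $\sigma_{t+1}^2\le q\sigma_t^2+C^2\beta_t^2/(1-q)$, so $\sum_t\sigma_t^2<\infty$. Hence a.s. $\sum_t\|Y_t\|_F^2<\infty$, and $Y_t\to0$.

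Since $\mathbb E[w_t|\mathcal F_t]=0$, the terms $w_t^\top(Y_t+\beta_tB_t)$ are martingale differences with summable second moments. Their series therefore converges a.s. The rest of $\xi_t$ is $O(\beta_t\|Y_t\|_F)$, which is summable by the Cauchy–Schwarz inequality. □

To handle the sampling noise, we write $U_t\simeq V_t$ for two sequences of vectors or matrices if

$$\beta_t(U_t-V_t)=r_t-r_{t+1}+o(\beta_t)\quad\text{for some sequence }r_t\to0.\tag{6}$$

For random sequences, (6) is required on almost every path, and $r_t$ need not be adapted. This equivalence relation respects linear combinations and obeys three rules.

- **(R1)** If $U_t\to0$ or $\sum_t\beta_tU_t$ converges, then $U_t\simeq0$. Take $r_t=0$ or $r_t=\sum_{k\ge t}\beta_kU_k$, respectively.
- **(R2)** If $U_t$ is bounded, then $U_t\simeq U_{t+1}$. Take $r_t=\beta_tU_t$ and use $\beta_{t+1}/\beta_t\to1$.
- **(R3)** If $U_t$ is uniformly bounded and $\mathcal F_{t+1}$-measurable, then $U_t\simeq\mathbb E[U_t|\mathcal F_t]$. The partial sums of $\beta_t(U_t-\mathbb E[U_t|\mathcal F_t])$ form an $L^2$-bounded martingale, so (R1) applies.

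The second lemma replaces a sample by its stationary mean. It applies entrywise to vectors and matrices.

**Lemma 2.** *Under Assumption 1, let $f_t\in\mathbb R^{\mathcal Z}$ be uniformly bounded and $\mathcal F_t$-measurable. If a.s. $f_{t+1}-f_t\to0$ and $\theta_{t+1}-\theta_t\to0$, then $f_t(z_t)\simeq\nu_{\theta_t}^\top f_t$.*

*Proof.* The matrix $I-P_\theta+\mathbf 1\nu_\theta^\top$ is invertible. Indeed, a null vector $u$ satisfies $\nu_\theta^\top u=0$ and $u=P_\theta u$, so it is constant and hence zero. The inverse is uniformly continuous on $\Theta$. Thus $\hat f_t=(I-P_{\theta_t}+\mathbf 1\nu_{\theta_t}^\top)^{-1}f_t$ is uniformly bounded, with $\hat f_{t+1}-\hat f_t\to0$. Since $\nu_{\theta_t}^\top\hat f_t=\nu_{\theta_t}^\top f_t$, we have $f_t-\mathbf 1\nu_{\theta_t}^\top f_t=\hat f_t-P_{\theta_t}\hat f_t$. The claim follows because (R2), (R1), and (R3) give in turn

$$\hat f_t(z_t)\simeq\hat f_{t+1}(z_{t+1})\simeq\hat f_t(z_{t+1})\simeq(P_{\theta_t}\hat f_t)(z_t).\qquad\square$$

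The third lemma is deterministic. It yields boundedness and convergence together.

**Lemma 3.** *Let $x_{t+1}=x_t+\beta_t(u_t-A_tx_t)$ with $A_t\simeq H_t$ and $u_t\simeq v_t$. Suppose that $A_t,H_t,v_t$ are bounded, and that for some $\kappa>0$ we have $x^\top H_tx\ge\kappa\|x\|^2$ for all $x$ and $t$. Then*

$$\limsup_t\|x_t\|\le\frac2\kappa\limsup_t\|v_t\|.$$

*Proof.* Let $R_t$ and $r_t$ be the sequences in (6) for $A_t\simeq H_t$ and $u_t\simeq v_t$. Since both tend to zero, for large $t$,

$$x_{t+1}+r_{t+1}=(I-\beta_tA_t)(x_t+r_t)+\beta_tv_t+o(\beta_t),$$

$$(I-R_{t+1})(I-\beta_tA_t)=I-R_t-\beta_tH_t+o(\beta_t)=(I-\beta_tH_t+o(\beta_t))(I-R_t).$$

Therefore $y_t=(I-R_t)(x_t+r_t)$ satisfies

$$y_{t+1}=(I-\beta_tH_t+o(\beta_t))\,y_t+\beta_tv_t+o(\beta_t).\tag{7}$$

None of the error terms involves $x_t$. Fix $L>\limsup_t\|v_t\|$. Since $\|I-\beta_tH_t\|^2\le1-2\kappa\beta_t+O(\beta_t^2)$, we eventually have $\|y_{t+1}\|\le(1-\kappa\beta_t/2)\|y_t\|+L\beta_t$, that is,

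$$\|y_{t+1}\|-2L/\kappa\le(1-\kappa\beta_t/2)\,(\|y_t\|-2L/\kappa).$$

As $\sum_t\beta_t=\infty$, it follows that $\limsup_t\|x_t\|=\limsup_t\|y_t\|\le2L/\kappa$. □

### B. Theoretical Results

For the critic step, the policy is first held fixed, as in [1].

**Theorem 1.** *Under Assumptions 1–4, let $\theta_t\equiv\theta$. Then a.s. $\omega_t^i\to\omega_\theta$ for every $i$, where $\omega_\theta$ is the only solution of*

$$\Phi^\top D_\theta(R^c+\gamma P_\theta\Phi\omega-\Phi\omega)=0.\tag{8}$$

*Proof.* Put $M_\theta=\Phi^\top D_\theta(I-\gamma P_\theta)\Phi$. For a stationary transition $(z,z')$, the variables $V=x^\top\phi(z)$ and $V'=x^\top\phi(z')$ have the same law. By the Cauchy–Schwarz inequality,

$$x^\top M_\theta x=\mathbb E[V^2]-\gamma\mathbb E[VV']\ge(1-\gamma)\mathbb E[V^2]\ge\kappa\|x\|^2.\tag{9}$$

Here $\kappa>0$ can be chosen independently of $\theta$, by Assumption 3 and $\min_{\theta,z}\nu_\theta(z)>0$. So (8) has exactly one solution.

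Given $\mathcal F_t$, the means of $A_t$ and $\bar c(z_t)\phi_t-A_t\omega_\theta$ are functions of $z_t$ whose $\nu_\theta$-averages are $M_\theta$ and $0$. With $\beta_t=\beta_{1,t}$, rule (R3) and Lemma 2 give

$$A_t\simeq M_\theta,\qquad \bar c(z_t)\phi_t-A_t\omega_\theta\simeq0.\tag{10}$$

By Lemma 1, $\omega_t^i-\bar\omega_t\to0$, and the error $e_t=\bar\omega_t-\omega_\theta$ obeys

$$e_{t+1}=e_t+\beta_t(u_t-A_te_t),\qquad u_t=\bar c(z_t)\phi_t-A_t\omega_\theta+\xi_t/\beta_t.\tag{11}$$

We have $u_t\simeq0$ by (10) and (R1). Lemma 3 with $H_t=M_\theta$ and $v_t=0$ gives $e_t\to0$. □

Replacing $c$ by $g$ gives $\psi_t^i\to\psi_\theta$, the corresponding solution of (8). Taking also $K=1$, $\phi\equiv1$, and $\gamma=0$ gives $\mu_t^i\to G(\theta)$.

The remainder $\xi_t$ includes the term $w_t^\top Y_t$, which is omitted in [1, Eq. (19c)]. That term vanishes for doubly stochastic weights, but not in general under Assumption 2.

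From now on, all five recursions (1a)–(1e) run together. The next lemma justifies treating the policy as fixed on the fast time scale.

**Lemma 4.** *Under Assumptions 1–4, a.s. $\omega_t^i-\omega_{\theta_t}\to0$, $\psi_t^i-\psi_{\theta_t}\to0$, and $\mu_t^i-G(\theta_t)\to0$ for every $i$.*

*Proof.* See Appendix A. □

We treat dual consensus next, because the actor step uses it.

**Theorem 2.** *Under Assumptions 2 and 4, a.s. $\lambda_t^i-\bar\lambda_t\to0$ for every $i$.*

*Proof.* Once $\beta_{1,t}\le1$, (1c) forms convex combinations of previous estimates and costs, so $\mu_t^i$ is uniformly bounded. Update (1e) is (3) with $A_t=0$ and

$$b_t^i=\beta_{3,t}^{-1}\big(\Gamma_\Lambda[\lambda_t^i+\beta_{3,t}(\mu_t^i-\bar G)]-\lambda_t^i\big).\tag{12}$$

This is $\mathcal F_t$-measurable, and $|b_t^i|\le|\mu_t^i-\bar G|$ because $\lambda_t^i\in\Lambda$. Lemma 1 applies. □

Assumption 2 is not listed in [1, Theorem 2], but it is used in the proof there. Lemma 1 also shows that $\ell_t=\bar\lambda_t+\sum_{k\ge t}\xi_k$, formed with the remainders of the dual recursion, satisfies a.s.

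$$\ell_t-\bar\lambda_t\to0,\qquad \ell_{t+1}-\ell_t=\beta_{3,t}\bar b_t=O(\beta_{3,t}).\tag{13}$$

For the actor step, define the continuous functions

$$F(\theta,\lambda,z)=-\phi(z)^\top(\omega_\theta+\lambda\psi_\theta)\nabla_\theta\ln\pi_\theta(z),\qquad h(\theta,\lambda)=\sum_z\nu_\theta(z)F(\theta,\lambda,z).$$

The actor ODE [1, Eq. (26)], written jointly for all agents, is

$$\dot\theta=\hat\Gamma_\Theta[h(\theta,\lambda)].\tag{14}$$

Here $\hat\Gamma_C$ projects onto the tangent cone of $C$ at the current point $x$, which is the closure of $\{\alpha(\eta-x):\alpha\ge0,\ \eta\in C\}$. Solutions are absolutely continuous paths in $C$ that satisfy the equation almost everywhere. A set is *globally asymptotically stable* if all solutions tend to it and, for each $\varepsilon>0$, those starting close enough to it stay within distance $\varepsilon$.

The dual ODE of [1] is defined through the stable point $\theta_\lambda$ to which the actor converges for fixed $\lambda$; see [1, Lemma 4] and the paragraph after it. We state this hypothesis explicitly and allow a set in place of the point.

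**Assumption 5.** *For every $\lambda\in\Lambda$, (14) has a nonempty compact globally asymptotically stable set $\Theta_\lambda^*$, on which $G$ takes a single value $G_\lambda$.*

We read stability globally because [1] asserts convergence without restricting the initial point. Local stability would not suffice for that, since an actor started where $\nabla_\theta\pi_\theta=0$ never moves. The condition on $G$ is automatic when $\Theta_\lambda^*=\{\theta_\lambda\}$. We assume neither uniqueness of solutions nor continuity in $\lambda$.

**Lemma 5.** *Under Assumptions 1–5, a.s. every limit point $(\theta,\lambda)$ of $(\theta_t,\bar\lambda_t)$ satisfies $\theta\in\Theta_\lambda^*$.*

*Proof.* See Appendix B. □

For the dual step, the ODE [1, Eq. (27)] is

$$\dot\lambda=\hat\Gamma_\Lambda[G_\lambda-\bar G].\tag{15}$$

**Theorem 3.** *Under Assumptions 1–5, a.s. every limit point of $\bar\lambda_t$ is an equilibrium of (15). In particular, if $\Lambda^*$ is a compact globally asymptotically stable set of (15), then $\bar\lambda_t$ and all $\lambda_t^i$ converge a.s. to $\Lambda^*$.*

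*Proof.* See Appendix C. □

Table I compares the two routes. Appendix C is the counterpart of the proof of Theorem 3 in [1]. Appendices A and B prove the actor limit, which [1] cites, and the separation of time scales, which it takes as standard.

**TABLE I. Comparison of the Proofs**

| Step | In [1] and the results it invokes | Here |
|---|---|---|
| Critic consensus | Stability theorem, then rescaled moment estimates | Lemma 1 |
| Critic limit | Scaled ODE test and ODE method with Markov noise | Lemmas 2 and 3 |
| Dual consensus | A second moment calculation, with projection | Lemma 1 with $A_t=0$ |
| Dual limit | Limit theorem for projected iterations | Scalar crossing argument |

## VI. Conclusion

Under Assumptions 1–4, the critic theorem of [1] follows from a closed recursion for the disagreement, a telescoping identity, and a change of variables. The same tools give dual consensus and critic tracking. With the actor stability of Assumption 5, a compactness argument and a scalar crossing argument complete the guarantee for the fully coupled algorithm.

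## Appendix A: Proof of Lemma 4

*Proof.* Let $\beta_t=\beta_{1,t}$. We apply Lemma 3 twice.

*Boundedness.* The set of positive entries of $P_\theta$ does not depend on $\theta$, and by compactness these entries are at least some $p>0$. By irreducibility and aperiodicity, there is an $m$ such that any two elements of $\mathcal Z$ are joined by exactly $m$ such transitions. Thus $\Pr(z_{t+m}=z|\mathcal F_t)\ge p^m$ for all $z$, however the policy moves.

Put $S_t=\phi_t\phi_t^\top$ and $\Sigma_t=\mathbb E[S_{t+m}|\mathcal F_t]$, so that $\Sigma_t\succeq p^m\Phi^\top\Phi$. For each $k\ge0$, (R2) and (R3) give

$$\mathbb E[S_{t+k}|\mathcal F_t]\simeq\mathbb E[S_{t+k+1}|\mathcal F_{t+1}]\simeq\mathbb E[S_{t+k+1}|\mathcal F_t].$$

Hence $S_t\simeq\Sigma_t$. Also $S_t\simeq S_{t+1}$, so

$$A_t\simeq H_t:=A_t+\frac\gamma2(S_{t+1}-S_t)+(1-\gamma)(\Sigma_t-S_t).$$

Expanding the quadratic form gives

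$$x^\top H_tx=\frac\gamma2\big(x^\top\phi_t-x^\top\phi_{t+1}\big)^2+(1-\gamma)x^\top\Sigma_tx\ge(1-\gamma)p^m\|\Phi x\|^2.$$

Apply Lemma 3 to the recursion (4) for $\bar\omega_t$, with $v_t=\bar c(z_t)\phi_t$ and $u_t=v_t+\xi_t/\beta_t$. It shows that $\bar\omega_t$ is a.s. bounded, and by Lemma 1 so is each $\omega_t^i$. The same holds for $\psi_t^i$. Then (1d) gives

$$\theta_{t+1}-\theta_t=O(\beta_{2,t})=o(\beta_{1,t}).\tag{16}$$

*Tracking.* By (9), $\omega_\theta=M_\theta^{-1}\Phi^\top D_\theta R^c$ is Lipschitz in $\theta$. The conditional means used for (10) are continuous in $\theta$. So (16), (R3), and Lemma 2 give (10) with $\theta_t$ in place of $\theta$.

The error $e_t=\bar\omega_t-\omega_{\theta_t}$ obeys (11) with the same replacement and with the extra term $(\omega_{\theta_t}-\omega_{\theta_{t+1}})/\beta_t$ in $u_t$. This term tends to zero by (16). Lemma 3 with $H_t=M_{\theta_t}$ and $v_t=0$ gives $e_t\to0$, and Lemma 1 transfers this to each agent. The claims for $\psi_t^i$ and $\mu_t^i$ follow by the substitutions stated after Theorem 1. □

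## Appendix B: Proof of Lemma 5

*Proof.* Let $\beta_t=\beta_{2,t}$. By Lemma 4 and Theorem 2,

$$\theta_{t+1}=\Gamma_\Theta\big[\theta_t+\beta_tF(\theta_t,\bar\lambda_t,z_t)+o(\beta_t)\big].$$

The increments of $(\theta_t,\bar\lambda_t)$ tend to zero by (13) and (16). So Lemma 2 applies to $F(\theta_t,\bar\lambda_t,\cdot)$ and to $\theta_t^\top F(\theta_t,\bar\lambda_t,\cdot)$. Since $\Gamma_\Theta$ is nonexpansive, on a single event of probability one and for every $\eta\in\Theta$,

$$\|\theta_{t+1}-\eta\|^2-\|\theta_t-\eta\|^2\le2\beta_t(\theta_t-\eta)^\top h(\theta_t,\bar\lambda_t)+r_t-r_{t+1}+o(\beta_t),\tag{17}$$

where $r_t\to0$ may depend on $\eta$. Fix a path in this event.

Let $(\theta_{t_n},\bar\lambda_{t_n})\to(\theta,\lambda)$. Place $\theta_t$ at time $\tau_t=\sum_{k<t}\beta_k$ and interpolate linearly. The resulting path is Lipschitz by (16). By the Arzelà–Ascoli theorem, a subsequence of its shifts by $\tau_{t_n}$ converges locally uniformly to a Lipschitz path $\vartheta:\mathbb R\to\Theta$ with $\vartheta(0)=\theta$.

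By (13) and $\beta_{3,t}=o(\beta_t)$, we have $\bar\lambda_t\to\lambda$ uniformly on each window $u\le\tau_t-\tau_{t_n}<v$. Summing (17) over this window and letting $n\to\infty$ gives, for all $u<v$ and $\eta\in\Theta$,

$$\|\vartheta(v)-\eta\|^2-\|\vartheta(u)-\eta\|^2\le2\int_u^v(\vartheta(\tau)-\eta)^\top h(\vartheta(\tau),\lambda)\,d\tau.\tag{18}$$

Every Lipschitz path in $\Theta$ that satisfies (18) solves (14). Indeed, at a point of differentiability, (18) gives $(h-\dot\vartheta)^\top(\eta-\vartheta)\le0$ for all $\eta\in\Theta$. Hence $(h-\dot\vartheta)^\top w\le0$ for all $w$ in the tangent cone $T$. This convex cone contains $\pm\dot\vartheta$, so $(h-\dot\vartheta)^\top(w-\dot\vartheta)\le0$ for all $w\in T$. This says that $\dot\vartheta$ is the projection of $h$ onto $T$.

Finally, a subsequence of the paths $\vartheta(\cdot-n)$ converges locally uniformly. Its limit also satisfies (18), and therefore tends to $\Theta_\lambda^*$. Thus $\vartheta$ comes arbitrarily close to $\Theta_\lambda^*$ at negative times. Stability of this closed set forces $\theta=\vartheta(0)\in\Theta_\lambda^*$. □

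## Appendix C: Proof of Theorem 3

*Proof.* Fix a path on which (13) and the conclusions of Theorem 2 and Lemmas 4 and 5 hold. Let $\lambda$ be a limit point of $\bar\lambda_t$, and hence of $\ell_t$. Suppose that $G_\lambda>\bar G$ and $\lambda<\lambda_{\max}$.

Along any subsequence on which $\ell_t\to\lambda$, Lemma 5 and compactness give $G(\theta_t)\to G_\lambda$. Then $\mu_t^i\to G_\lambda$ by Lemma 4, and $\lambda_t^i\to\lambda$ by Theorem 2. So along this subsequence the projections in (12) are eventually inactive, and $\bar b_t\to G_\lambda-\bar G>0$. Consequently there is an $\varepsilon>0$ such that, for all large $t$,

$$|\ell_t-\lambda|\le\varepsilon\quad\Longrightarrow\quad\ell_{t+1}-\ell_t\ge\varepsilon\beta_{3,t}.\tag{19}$$

For large $t$ we also have $|\ell_{t+1}-\ell_t|\le\varepsilon/2$.

The sequence $\ell_t$ visits $[\lambda-\varepsilon,\lambda+\varepsilon]$ at arbitrarily late times. By (19) and $\sum_t\beta_{3,t}=\infty$, it then leaves through the upper end. Afterwards it stays above $\lambda+\varepsilon/2$: from above $\lambda+\varepsilon$ it falls by at most $\varepsilon/2$, and inside the interval it rises. This contradicts the choice of $\lambda$.

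The case $G_\lambda<\bar G$, $\lambda>0$ is symmetric. In every remaining case the right side of (15) vanishes, so $\lambda$ is an equilibrium.

An equilibrium is a constant solution, so it belongs to any closed set that attracts it. All limit points of the bounded sequence $\bar\lambda_t$ therefore lie in $\Lambda^*$. Theorem 2 gives the same for each $\lambda_t^i$. □

*Remark.* The argument also covers local readings of the two stability hypotheses.

1. Assumption 5 enters only through the identity $G(\theta)=G_\lambda$ at limit points. Without that assumption, the proof still works a.s. on the event that $\theta_t-\theta_{\bar\lambda_t}\to0$ for a given continuous branch $\lambda\mapsto\theta_\lambda$, with $G_\lambda=G(\theta_\lambda)$.
2. Suppose that the compact set $\Lambda^*$ attracts only a relatively open set $O$ with $\Lambda^*\subseteq O\subseteq\Lambda$. By (13), the limit set $E$ of $\bar\lambda_t$ is an interval. It consists of equilibria, so $E\cap O=E\cap\Lambda^*$ is both open and closed in $E$. Hence $\bar\lambda_t\to\Lambda^*$ whenever one limit point lies in $O$.
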